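# Limits of the matching condition in approximate confidence distribution computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate confidence distribution computing (ACDC) is justified by a matching condition: a simulated law on $\mathbb R^k$ lies within total variation distance $\delta$ of a sampling law. Confidence regions are then read from depth contours of the simulated law. We ask how much coverage this guarantees for non-randomized, affine equivariant rules that select a convex set of simulated probability $1-\alpha$. For normal sampling laws, the best possible guarantee converges to $\Phi(z_{1-\alpha}-c\sqrt{\pi e})$ as $k\to\infty$ and $\delta\sqrt k\to c$. For log-concave laws and $\alpha\le1/4$, the smallest possible worst-case loss of coverage is of order $\min(1,k\delta)$. Without shape restrictions, halfspace and Mahalanobis contours can have arbitrarily small coverage in the plane, even when the ratio of the two densities is uniformly close to one. We then use Gauss transport to construct convex regions that restore the guarantee for all absolutely continuous laws under stronger forms of matching. In particular, if the density ratio lies between $e^{-\rho}$ and $e^{\rho}$ and the sampling law has $2k$ moments, an affine equivariant version has non-coverage between $\alpha e^{-2\rho}$ and $\alpha e^{2\rho}$, at every level and in every dimension.

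## 1 Introduction

### 1.1 Confidence regions from a matching condition

ACDC was introduced by Thornton, Li and Xie [15] as a frequentist method for models that can be simulated but have no usable likelihood. Parameter values are drawn from a data-dependent proposal $r_n$, and a summary statistic $S_n$ is simulated at each one. A kernel $K_\varepsilon$ accepts the values whose summaries fall near the observed $s_{\rm obs}$. If $f_n$ is the density of the summary, the accepted values have density proportional to

$$r_n(\theta)\int f_n(s\mid\theta)K_\varepsilon(s-s_{\rm obs})\,ds. \tag{1}$$

Inference uses two maps $V,W$ with values in $\mathbb R^k$. Let $P$ be the sampling law of $W=W(\theta_0,S_n)$ at the true parameter. Let $Q_x$ be the law of $V(\theta,S_n)$ among accepted draws when the data are $x$. One chooses a set $A(Q_x)$ of $Q_x$-probability $1-\alpha$ and reports $\{\theta:W(\theta,s_{\rm obs})\in A(Q_x)\}$. The coverage of this region is

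$$\operatorname{pr}\{W\in A(Q_X)\}. \tag{2}$$

The choice suggested in [15] is a contour of a depth function $D$. Its population version is

$$A(Q)=\big\{v:\ Q[D(\cdot\,;Q)<D(v;Q)]\ge\alpha\big\}. \tag{3}$$

Lemma 1 of [15] asserts that the coverage error has the same order as the total variation distance between $Q_x$ and $P$. Its proof treats $A(Q_x)$ as a fixed set. In (2), however, the set and the point depend on the same data, so the set may recede exactly where the point falls.

This paper determines the cost of that dependence for affine equivariant convex regions.

- For normal $P$, the coverage error can be guaranteed to vanish on the undercoverage side only when $\delta=o(k^{-1/2})$. We find the exact limiting minimax coverage (Theorem 1).
- For log-concave $P$ and $\alpha\le1/4$, the corresponding requirement is $\delta=o(k^{-1})$ (Theorem 2).
- For general $P$, the assertion fails for two standard depths already when $k=2$ (Theorem 3).
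- Under stronger matching, a different depth gives coverage bounds with no shape restriction on $P$ (Theorem 4).

All of the negative examples are runs of ACDC in a location model with a proper proposal.

### 1.2 Related work on depth-based regions

Ranks of the form (3) are due to Liu and Singh [12], and Yeh and Singh [17] studied bootstrap regions based on halfspace depth. These are large sample theories in a fixed dimension. If $A(Q)$ comes from a fixed nested family, such as balls about the origin, the usual quantile argument gives coverage error at most $\delta$. Such a family cannot adapt its shape to $Q$.

Freedman [10] showed that credible sets can undercover in infinite dimensions, where the Bernstein–von Mises approximation fails. In our examples the approximation holds in total variation. Chen and Cherapanamjeri [5] found a dimension-dependent price for affine equivariance in robust point estimation. We know of no earlier minimax result for (2). The rule in Theorem 1 draws on the minimum distance idea of Donoho and Liu [8], and the rule in Theorem 2 is a version of projection depth [18].

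The closest antecedent of Section 3 is the Gauss transport of Bogachev and Kolesnikov [2]. They prove its existence and uniqueness for positive densities on a compact convex set. We remove the support assumptions and prove a comparison inequality between different measures. The proof extends their idea of comparing normal directions of level sets.

The discrete version of this transport uses Tukey's statistically equivalent blocks [16], and its interpretation is borrowed from the simultaneous eating procedure of Bogomolnaia and Moulin [3]. Two related constructions lack a property that we need. Convex hull peeling [4] has convex contours, but its depth is not uniformly distributed. Monge–Kantorovich ranks [6] are uniform, but their contours need not be convex.

### 1.3 Notation and outline of topics

All laws $P$ and $Q_x$ are absolutely continuous. We write $\mathrm{TV}(P,Q)=\sup_B|P(B)-Q(B)|$, and $|\mu|$ for the total mass of a measure. Inequalities between measures hold setwise. The standard normal density, distribution function and $(1-\alpha)$-quantile are $\phi$, $\Phi$ and $z_{1-\alpha}$. The variable $\chi_k$ is the length of a standard normal vector in $\mathbb R^k$, and $R$ is its $(1-\alpha)$-quantile.

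A *rule* of level $1-\alpha$ assigns to each absolutely continuous $Q$ a closed convex set $A(Q)$ with $Q\{A(Q)\}=1-\alpha$. It is *equivariant* if $A(gQ)=gA(Q)$ for every invertible affine map $g$.

Section 2 gives the limits of the matching condition, and Section 3 constructs the new regions. Section 4 contains examples and Section 5 a discussion. The longer proofs are in the Appendix.

## 2 Limits on frequentist guarantees

### 2.1 General conditions

We distinguish three forms of matching. The first is that of [15], required here for every data set.

**Condition 1.** $\mathrm{TV}(Q_x,P)\le\delta$ for all $x$.

**Condition 2.** There are absolutely continuous measures $\mu_-$ and $\mu_+$, free of $x$, such that $\mu_-\le P\le\mu_+$ and $\mu_-\le Q_x\le\mu_+$ for all $x$. Their masses satisfy $|\mu_-|\ge1-\Delta>0$ and $|\mu_+|\le1+\Delta$.

**Condition 3.** $e^{-\rho}P\le Q_x\le e^{\rho}P$ for all $x$.

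Condition 2 implies Condition 1 with $\delta=\Delta$. In effect, it takes the supremum over data sets before integrating the difference of densities. Condition 3 bounds the relative error, as the definition of an approximate pivot in [15] does.

For a class $\mathcal P$ of laws, let $\operatorname{cov}(A,\mathcal P,\delta)$ be the infimum of (2) over all random pairs $(W,Q_X)$ with $W\sim P\in\mathcal P$ that satisfy Condition 1. Our guarantees for rules come from inclusions between $A(Q_x)$ and fixed sets, so they hold for inner probability if the event in (2) is not measurable.

The next lemma shows that ACDC can produce very general families $Q_x$.

**Lemma 1.** *Let $S=\theta+Z$, where $Z$ has density $p$. Take a normal kernel with any $\varepsilon>0$, and put $W=S-\theta$ and $V=s_{\rm obs}-\theta$. For any measurable family of compactly supported densities $q_s$, there is a proper data-dependent proposal under which $V$ has density $q_s$ when $s_{\rm obs}=s$.*

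*Proof.* In (1), take $r(\theta)\propto q_s(s-\theta)/(p*K_\varepsilon)(s-\theta)$. This is integrable because the denominator is continuous and positive. ∎

### 2.2 Normal and log-concave sampling laws

To motivate the first theorem, let $S\sim N(\theta,I_k)$ with $\theta_0=0$, and use the kernel $N(0,\varepsilon^2I)$. Given $\lambda\in(0,1)$ and an observed value $s$, set

$$\Sigma_s=I-(1-\lambda^2)\frac{ss^T}{|s|^2},\qquad r=N\Big(s,\ \{\Sigma_s^{-1}-(1+\varepsilon^2)^{-1}I\}^{-1}\Big). \tag{4}$$

This proposal is centred at the observed summary. When $\varepsilon$ and $1-\lambda$ are small, it is much more dispersed than the likelihood in every direction.

By (1), the output is $N(s,\Sigma_s)$. With $V$ and $W$ as in Lemma 1, we have $P=N(0,I)$ and $Q_s=N(0,\Sigma_s)$. Their distance is $\mathrm{TV}\{N(0,\lambda^2),N(0,1)\}$, whatever the dimension.

An equivariant rule must assign to $P$ the centred ball of radius $R$. It therefore assigns to $Q_s$ the same ball, compressed by the factor $\lambda$ in the direction of $s$. Since $W=s$, every equivariant rule has coverage

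$$\operatorname{pr}(\chi_k\le\lambda R). \tag{5}$$

This example is asymptotically least favourable, even when the simulated law is allowed to be non-normal.

**Theorem 1.** *Fix $\alpha\in(0,1)$ and let $\mathcal N_k$ be the class of nondegenerate normal laws on $\mathbb R^k$. Suppose $k\to\infty$ and $\delta=\delta_k\in(0,1)$ satisfies $\delta\sqrt k\to c\in[0,\infty]$. Then*

$$\sup_A\ \operatorname{cov}(A,\mathcal N_k,\delta)\longrightarrow\Phi\big(z_{1-\alpha}-c\sqrt{\pi e}\big).$$

*The supremum is over equivariant rules of level $1-\alpha$, which may depend on $k$ and $\delta$.*

The loss is larger when only log-concavity is known.

**Theorem 2.** *Let $\mathcal L_k$ be the class of laws with a log-concave density on $\mathbb R^k$. There is an absolute constant $C$ such that, for all $k\ge1$, $\alpha\in(0,1/4]$ and $\delta\in(0,1)$,*

$$1-\alpha-Ck\delta\ \le\ \sup_A\ \operatorname{cov}(A,\mathcal L_k,\delta)\ \le\ (1-\alpha)(1-\delta)^k,$$

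*where the supremum is over equivariant rules of level $1-\alpha$. The left inequality holds for projection depth based on quartiles, which does not use $\delta$.*

Thus the minimax loss over $\mathcal L_k$ is of order $\min(1,k\delta)$.

### 2.3 Failure in a fixed dimension

The halfspace depth of $v$ is the smallest probability of a closed halfspace containing $v$. Mahalanobis depth is a decreasing function of the Mahalanobis distance from the mean. Neither gives a guarantee that is uniform in $P$, even under Condition 3.

**Theorem 3.** *Let $k=2$, $\alpha\in(0,1)$, $\rho>0$ and $\omega>0$. There is a location model with a bounded, compactly supported noise density, and a proper proposal, for which Condition 3 holds but the regions (3) based on halfspace depth and on Mahalanobis depth both have coverage at most $\omega$ at $\theta_0=0$.*

Letting $\rho$ and $\omega$ tend to zero gives a sequence in which both the matching error and the coverage vanish. So Lemma 1 of [15] needs a further hypothesis. The sequence has no normal limit, and it does not contradict the Bernstein–von Mises theorems of that paper.

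## 3 Restoring the guarantee

### 3.1 Shaving depth

On the line, a tail probability is uniformly distributed and increases with the underlying measure. These two facts give coverage under Conditions 2 and 3. The following procedure leads to a multivariate depth with both properties. Let $\nu$ be a probability measure on the unit sphere $\mathbb S^{k-1}$.

---

**Algorithm 1: Shaving in random directions**

Start with a pool of $m$ draws from $Q_x$ and an integer $j\le m$. For $i=1,\dots,j$:

1. Draw $u_i\sim\nu$ independently.
2. Remove from the pool the point $v$ with the largest value of $u_i\cdot v$, and call this value $h_i$.

Return $\hat A=\{v:u_i\cdot v\le h_i,\ i=1,\dots,j\}$.

---

For the population version, let $\mu$ be a nonzero, finite, absolutely continuous measure. A *shaving plan* for $(\mu,\nu)$ is a measure $\Pi$ on $\mathbb R^k\times\mathbb S^{k-1}\times[0,|\mu|]$ with two properties. Its first marginal is $\mu$ and its marginal on the last two coordinates is $\nu\otimes\mathrm{Leb}$. Also, any two points $(v,u,t)$ and $(v',u',t')$ of its support satisfy

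$$t<t'\ \Longrightarrow\ u\cdot v'\le u\cdot v. \tag{6}$$

One may picture all directions consuming $\mu$ at once, at rates given by $\nu$, each from its own side.

For $t\ge0$, let $L_t(\mu,\nu)$ be the closed convex hull of the points $v'$ for which some $(v',u',t')$ with $t'>t$ lies in the support. This set is empty for $t\ge|\mu|$. The *shaving depth* is $D(v)=\sup\{t:v\in L_t\}$, taken to be zero if there is no such $t$.

**Lemma 2.** *A shaving plan exists, the sets $L_t(\mu,\nu)$ do not depend on the plan, and*

$$\mu\{L_t(\mu,\nu)\}=|\mu|-t\qquad(0\le t\le|\mu|).$$

*Moreover, if $(\mu',\nu')$ is another such pair with $\mu\le a\mu'$ and $\nu'\le b\nu$, then*

$$L_{abt}(\mu,\nu)\subset L_t(\mu',\nu')\qquad(t\ge0). \tag{7}$$

The inclusion (7) places one fixed set inside all the regions $A(Q_x)$. The dependence between the set and the point in (2) then does no harm.

### 3.2 Designing the directions

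We use the rule $A(Q)=L_\alpha(Q,\nu_Q)$ with one of three choices.

- *Uniform directions:* $\nu_Q$ is uniform on the sphere.
- *Hyperplane directions:* $\nu_Q$ is the law of a unit normal, with a random sign, to the hyperplane through $k$ independent draws from $Q$.
- *Moment directions of order $\ell\ge1$:* $\nu_Q$ is the law of the direction of a uniform point in the unit ball of the norm
$$\|u\|_Q=\Big(\inf_{y\in\mathbb R}\int|u\cdot v-y|^\ell\,dQ(v)\Big)^{1/\ell}.$$
If $Q$ has no $\ell$th moment, hyperplane directions are used instead.

**Theorem 4.** *Let $k\ge1$ and $\alpha\in(0,1)$, let $P$ be any absolutely continuous law, and write $\alpha^*=\operatorname{pr}\{W\notin A(Q_X)\}$.*

*(a) With uniform directions, the rule commutes with translations, orthogonal maps and scalings. Condition 2 implies $|\alpha^*-\alpha|\le\Delta$, and Condition 3 implies $e^{-\rho}\alpha\le\alpha^*\le e^{\rho}\alpha$.*

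*(b) With hyperplane directions, the rule is affine equivariant. Condition 2 implies*
$$\alpha(1-\Delta)^k-\Delta\le\alpha^*\le\alpha(1+\Delta)^k+\Delta.$$

*(c) With moment directions of order $\ell$, the rule is affine equivariant. If $P$ has a finite $\ell$th moment, Condition 3 implies*
$$e^{-(1+2k/\ell)\rho}\alpha\le\alpha^*\le e^{(1+2k/\ell)\rho}\alpha.$$

The upper bounds in (a) cannot be improved by any rule. To see this, hold $Q_x=Q$ fixed and obtain $P$ by rescaling $Q$ separately on $A(Q)$ and its complement. This gives $\alpha^*=\alpha+\Delta$ under Condition 2 when $\Delta\le1-\alpha$. It gives $\alpha^*=e^\rho\alpha$ under Condition 3 when $\alpha\le1/(1+e^\rho)$.

Part (c) with $\ell=2k$ gives the factor $e^{2\rho}$ in every dimension. If $P$ has all moments, the factor can be brought arbitrarily close to the optimal $e^\rho$. For elliptical $Q$, convexity and equivariance force the sets in (b) and (c) to be the usual ellipsoids.

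The upper bounds in (a) also hold for a finite simulation.

**Proposition 1.** *Run Algorithm 1 with uniform directions on $m$ conditionally independent draws from $Q_X$. Then $\operatorname{pr}(W\notin\hat A)$ is at most $j/(m+1)+\Delta$ under Condition 2, and at most $e^\rho j/(m+1)$ under Condition 3.*

## 4 Examples

### 4.1 Size of the coverage loss

Take $\alpha=0.05$ and $\lambda=0.9$ in (4), so that $\delta\approx0.051$. Table 1 evaluates the formulas of Section 2. A coverage error of at most $\delta$ would keep every entry at about $0.90$ or above.

**Table 1.** Coverage of nominal 95% equivariant regions when $\delta\approx0.051$.

| | $k=2$ | $k=10$ | $k=100$ | $k=400$ |
|---|---|---|---|---|
| Normal noise, exact value (5) | 0.91 | 0.86 | 0.54 | 0.09 |
| Formula of Theorem 1 with $c=\delta\sqrt k$ | 0.92 | 0.88 | 0.56 | 0.09 |
| Noise uniform on a ball (Theorem 2) | 0.86 | 0.56 | 0.01 | 0.00 |

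### 4.2 Location models with diffuse proposals

The stronger conditions hold in ordinary uses of ACDC. In the model of Lemma 1, fix any noise density $p$ and take $r(\theta)\propto r_0\{\tau(\theta-\tilde\theta)\}$. Here $r_0$ is a bounded, continuous, positive density, and $\tilde\theta$ is an estimate for which $w=\tau(s_{\rm obs}-\tilde\theta)$ stays in a fixed ball. The density of $Q_x$ is proportional to

$$\frac{r_0(w-\tau v)}{r_0(w)}\,(p*K_\varepsilon)(v).$$

The infimum and supremum of the first factor over $w$ are uniformly bounded, and they tend to one for each $v$ as $\tau\to0$. The second factor tends to $p$ in $L^1$ as $\varepsilon\to0$. By dominated convergence, Condition 2 holds with $\Delta\to0$.

Condition 3 holds with $\rho=M\varepsilon$ if $\log p$ is $M$-Lipschitz, the proposal is flat, and the kernel is instead supported in the centred ball of radius $\varepsilon$.

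## 5 Discussion

The coverage of an ACDC region depends on both the sense of matching and the way the region is selected. Under total variation matching, affine equivariance multiplies the error by a factor of order $\sqrt k$ for normal laws and $k$ for log-concave laws. Under relative error matching and a moment condition, shaving depth removes the dimension from the bound.

Theorems 1 and 2 concern non-randomized rules whose simulated probability is exactly $1-\alpha$. They do not rule out recovering coverage by deliberately enlarging the region. We have not determined whether the dependence on $k$ in Theorem 4(b) is necessary. Nor have we determined whether, for fixed $k\ge2$, some equivariant rule has vanishing loss uniformly over all $P$ under Condition 1 alone.

## Appendix A: Theorem 1

We use $\chi_k-\sqrt k\Rightarrow N(0,1/2)$, which gives $R=\sqrt k+z_{1-\alpha}/\sqrt2+o(1)$. Put $\eta=\delta/\{2\phi(1)\}$, so that $\sqrt2\,\eta=\delta\sqrt{\pi e}$. Since $\operatorname{cov}$ is nonincreasing in $\delta$, the case $c=\infty$ follows from the finite cases. Assume $c<\infty$.

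**No rule does better.** The densities of $N(0,\lambda^2)$ and $N(0,1)$ cross at $\pm y$, where $y^2=2\lambda^2\log(1/\lambda)/(1-\lambda^2)$. As $\lambda\uparrow1$ we have $y\to1$, and their distance is

$$2\{\Phi(y/\lambda)-\Phi(y)\}=2\phi(1)(1-\lambda)\{1+o(1)\}.$$

Choose $\lambda$ to make this equal to $\delta$. Then $\lambda R=R-\eta\sqrt k+o(1)$, and (5) converges to the stated limit.

**A rule that attains the limit.** Fix $\gamma\in(0,1)$ and put $R'=R-(1+\gamma)\eta\sqrt k-\gamma$, which is positive for large $k$. For a normal law $N=N(\xi,\Sigma)$, let

$$E(N)=\{v:(v-\xi)^T\Sigma^{-1}(v-\xi)\le R'^2\}.$$

Call $N$ *compatible* with $Q$ if $\mathrm{TV}(N,Q)\le\delta$. If no normal law is compatible, use any fixed equivariant rule, such as that of Appendix B. Otherwise, let $B(Q)$ be the closed convex hull of the sets $E(N)$ over all compatible $N$.

*Claim: for all large $k$, uniformly in $Q$, the set $B(Q)$ is bounded and $Q\{B(Q)\}\le1-\alpha$.*

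Given the claim, let $A(Q)$ be the smallest dilate of $B(Q)$ about its centroid, with factor at least one, that has mass $1-\alpha$. This rule is equivariant. If $P$ is normal and Condition 1 holds, then $A(Q_x)\supset E(P)$ for all $x$. The coverage is therefore at least

$$\operatorname{pr}(\chi_k\le R')\longrightarrow\Phi\{z_{1-\alpha}-(1+\gamma)c\sqrt{\pi e}-\sqrt2\gamma\}.$$

Letting $\gamma\downarrow0$ proves the theorem.

To prove the claim, we may assume that $P=N(0,I)$ is compatible with $Q$. Write $p$ and $q$ for their densities. Below, $C$ denotes absolute constants.

*Step 1: compatible laws are close to $P$.* Let $N=N(\xi,\Sigma)$ be compatible, with density $f$, so that $\mathrm{TV}(N,P)\le2\delta$. For $\xi\ne0$, the halfspace $\{v:\xi\cdot v\ge|\xi|^2\}$ has masses $1/2$ under $N$ and $\Phi(-|\xi|)$ under $P$. Hence $|\xi|\le C\delta$, and so $\mathrm{TV}\{N,N(\xi,I)\}\le C\delta$.

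By [7, Theorem 1.1], this last distance is at least $\min(1,\|\Sigma-I\|_F)/100$. Thus $\|\Sigma-I\|_F\le C\delta$, and $B(Q)$ is bounded. A Gaussian integral now gives

$$\int\frac{(f-p)^2}{p}=\det\{I-(\Sigma-I)^2\}^{-1/2}\exp\{\xi^T(2I-\Sigma)^{-1}\xi\}-1\le C\delta^2. \tag{8}$$

*Step 2: a test in each direction.* Set

$$H=\{|q/p-1|>\delta k^{1/4}\},\qquad g=(q/p-1)1_{H^c}.$$

Since $\int|q-p|\le2\delta$, we have $P(H)\le2k^{-1/4}$ and $\int g^2dP\le2\delta^2k^{1/4}$.

For a unit vector $u$, put $\psi_u(v)=1\{|u\cdot v|>1\}-2\Phi(-1)$ and $Y(u)=\int\psi_ug\,dP$. Then

$$\begin{aligned}N(|u\cdot v|>1)-2\Phi(-1)&=\int_H\psi_u(f-p)+\int_{H^c}\psi_u(f-q)+Y(u)\\&\le C\delta k^{-1/8}+\delta+Y(u).\end{aligned} \tag{9}$$

The first term is bounded by (8) and the Cauchy–Schwarz inequality. The second is at most $\delta$ because $\psi_u1_{H^c}$ takes values in an interval of length one. The function $Y$ does not depend on $N$.

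*Step 3: $Y$ is small in most directions.* Let $U,U'$ be independent uniform unit vectors. Gebelein's inequality [11] states that functions of two jointly normal variables have absolute correlation at most that of the variables. It gives $|\langle\psi_u,\psi_{u'}\rangle|\le|u\cdot u'|$ in $L^2(P)$.

The operator $T=\mathbb E(\psi_U\otimes\psi_U)$ therefore has squared Hilbert–Schmidt norm at most $\mathbb E(U\cdot U')^2=1/k$. Consequently,

$$\mathbb EY(U)^2=\langle g,Tg\rangle\le2\delta^2k^{-1/4}.$$

So the set $G=\{u:Y(u)\le\gamma\delta/2\}$ has uniform measure at least $1-8\gamma^{-2}k^{-1/4}$.

*Step 4: the mass of $B(Q)$.* Let $u\in G$ and $\sigma^2=u^T\Sigma u$. Moving a centred normal law can only decrease the mass of a centred interval. Hence the left side of (9) is at least

$$2\Phi(-1/\sigma)-2\Phi(-1)=2\phi(1)(\sigma-1)+O(\delta^2).$$

For large $k$, it follows that $\sigma\le1+(1+\gamma)\eta$ for every compatible $N$. Therefore

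$$\sup_{v\in B(Q)}u\cdot v\le C\delta+R'+(1+\gamma)\eta R=R-\gamma+o(1)\qquad(u\in G).$$

A point of $B(Q)$ whose direction lies in $G$ thus has length at most $R-\gamma/2$. Under $P$ the direction is uniform, so

$$Q\{B(Q)\}\le\delta+8\gamma^{-2}k^{-1/4}+\operatorname{pr}(\chi_k\le R-\gamma/2).$$

The right side converges to $\Phi(z_{1-\alpha}-\gamma/\sqrt2)<1-\alpha$. This proves the claim. ∎

## Appendix B: Theorem 2

**Right inequality.** Let $P$ be uniform on the unit ball. An equivariant rule assigns to it the centred ball of radius $(1-\alpha)^{1/k}$. Put $g_s=I-\delta ss^T/|s|^2$ and $Q_s=g_sP$. This law is uniform on a subset of the ball of relative volume $1-\delta$, so $\mathrm{TV}(Q_s,P)=\delta$. Lemma 1 realizes the family by ACDC.

At $\theta_0=0$ we have $W=s$, which lies in $g_sA(P)$ exactly when $|s|\le(1-\delta)(1-\alpha)^{1/k}$. This event has probability $(1-\alpha)(1-\delta)^k$.

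**The projection rule.** For $u\ne0$, let $b_Q(u)$ be the smallest $3/4$-quantile of $u\cdot v$ under $Q$. Define

$$m_Q(u)=\frac{b_Q(u)-b_Q(-u)}2,\qquad \sigma_Q(u)=\frac{b_Q(u)+b_Q(-u)}2,$$

$$G_Q(v)=1+\sup_{u\ne0}\frac{|u\cdot v-m_Q(u)|}{\sigma_Q(u)}.$$

The slab $|u\cdot v-m_Q(u)|\le\sigma_Q(u)$ has mass $1/2$. By tightness, $m_Q$ and $\sigma_Q$ are bounded on unit vectors. By absolute continuity, $\sigma_Q$ is also bounded away from zero there.

Hence $G_Q$ is finite, convex, and nonconstant on every ball, so each set $\{G_Q=t\}$ is Lebesgue null. Let $t_Q$ be the smallest number with $Q(G_Q\le t_Q)=1-\alpha$. Then $A(Q)=\{G_Q\le t_Q\}$ is an equivariant rule.

**Left inequality.** We prove it with $C=3700$, and may assume $k\delta\le1/3700$. We use three facts about a log-concave density $p$ on $\mathbb R^k$ with mean $\bar v$.

1. If $f$ and $F$ are the density and distribution function of a one-dimensional marginal, then $J=f\circ F^{-1}$ is positive and concave on $(0,1)$ [1].
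2. Every closed halfspace containing $\bar v$ has mass at least $1/e$ [13].
3. $\sup p\le e^kp(\bar v)$ [9].

Let $\mathrm{TV}(Q,P)\le\delta$ and fix $u$. By concavity, the maximum of $J$ on $[1/8,7/8]$ is at most seven times its minimum. Also,

$$\sigma_P(u)=\frac12\int_{1/4}^{3/4}\frac{dy}{J(y)},\qquad|F\{b_Q(u)\}-3/4|\le\delta.$$

Thus $|b_Q(u)-b_P(u)|\le\eta\sigma_P(u)$ with $\eta=28\delta$. The same bound holds for the changes in $m$ and $\sigma$, which gives

$$G_P/(1+\eta)\le G_Q\le G_P/(1-\eta).$$

Let $t_*$ be the smallest number with $P(G_P\le t_*)=1-\alpha-\delta$. Since $A(Q)\subset\{G_P\le(1+\eta)t_Q\}$ and $P\{A(Q)\}\ge1-\alpha-\delta$, we have $(1+\eta)t_Q\ge t_*$. Therefore

$$A(Q)\supset B:=\{G_P\le(1-2\eta)t_*\}.$$

The set $B$ does not depend on $Q$, and it remains to bound its mass.

Concavity gives $\sup J\le4\min_{[1/4,3/4]}J$, so $\sigma_P(u)\sup f\le1$. Considering a single slab shows that $P(G_P\le t)\le1/2+2(t-2)$ for $t\ge2$. Since $1-\alpha-\delta\ge5/8$, we obtain $t_*\ge2+1/16$, or equivalently $t_*-2\ge t_*/33$.

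By fact 2, $G_P(\bar v)\le2$. Put $\zeta=66\eta\le1/2$. By convexity of $G_P$, the map $v\mapsto(1-\zeta)v+\zeta\bar v$ sends $\{G_P\le t_*\}$ into $B$. Log-concavity and fact 3 give $p\{(1-\zeta)v+\zeta\bar v\}\ge e^{-k\zeta}p(v)$. Hence

$$P(B)\ge(1-\zeta)^ke^{-k\zeta}(1-\alpha-\delta)\ge1-\alpha-\delta-2k\zeta\ge1-\alpha-3700k\delta.\qquad∎$$

## Appendix C: Theorem 3

We may assume $\omega<\min(\alpha/2,1/10)$. Choose $a\in(0,1/10)$ with $1-a\ge e^{-\rho}$.

Let $P_h$ be the rotation invariant law whose radius is uniform on $[1,1+h]$ with probability $1-\omega$, and uniform on $[2,2+h]$ otherwise. For a unit vector $w$, put

$$dQ_h^w(v)=(1+a\,w\cdot v/|v|)\,dP_h(v).$$

Take $P_h$ as the noise law. By Lemma 1, we can arrange that the simulated law is $Q_h^w$ with $w=-s/|s|$. Condition 3 then holds.

We show that, for small $h$, no point $-rw$ with $1\le r\le1+h$ lies in $A(Q_h^w)$. It follows that $W=s$ is never covered when it lies in the inner annulus, which proves the theorem. By rotation, take $w=(1,0)$.

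Let $Q_0$ be the weak limit of $Q_h^w$ as $h\downarrow0$, a law on two circles. We first check that each depth under $Q_0$, restricted to the unit circle, has its unique minimum at $-w$. Write $v=(\cos\beta,\sin\beta)$.

*Halfspace depth.* Consider a halfplane with $v$ on its boundary and inward normal at angle $\beta+t$, where $|t|\le\pi$. It contains an arc of the inner circle of half-angle $|t|$. It also contains an arc of the outer circle, centred at $\beta+t$, of half-angle at least $\pi/3$. Its mass is therefore at least

$$(1-\omega)(1-a)\frac{|t|}\pi+\omega\Big\{\frac13+\frac{a\sqrt3}{2\pi}\cos(\beta+t)\Big\},$$

with equality at $t=0$. Since $(1-\omega)(1-a)>\omega a\sqrt3/2$, this expression is smallest at $t=0$. The depth is thus strictly increasing in $\cos\beta$.

*Mahalanobis depth.* The mean of $Q_0$ is $\xi w$ with $\xi=a(1+\omega)/2$. Its second moment matrix is $\kappa I$ with $\kappa=(1+3\omega)/2$. The squared Mahalanobis distance of $v$ is

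$$\frac{(\cos\beta-\xi)^2}{\kappa-\xi^2}+\frac{1-\cos^2\beta}{\kappa}.$$

This is strictly convex in $\cos\beta$ and larger at $-1$ than at $1$. Its unique maximum is at $v=-w$.

Both depths are continuous under $Q_0$, and $D(\cdot\,;Q_h^w)\to D(\cdot\,;Q_0)$ uniformly on compact sets. For Mahalanobis depth, this follows from convergence of moments. For halfspace depth, it follows because weak convergence is uniform over halfplanes when the limit gives no mass to lines [14].

Choose $d>D(-w;Q_0)$ so that the points of the unit circle with depth at most $d$ have $Q_0$-mass below $\alpha/2$. For small $h$, a point of the inner annulus can be less deep than some $-rw$, $1\le r\le1+h$, only if its direction belongs to that set. The points less deep than $-rw$ therefore have total mass at most $\alpha/2+\omega<\alpha$. By (3), $-rw\notin A(Q_h^w)$. ∎

## Appendix D: Lemma 2

**Existence.** Run Algorithm 1 with $j=m$ on independent draws from $\mu/|\mu|$, and let $v_{(i)}$ be the point removed at step $i$. Put mass $|\mu|/m$ at each point $(v_{(i)},u_i,i|\mu|/m)$.

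Almost surely, the first marginal converges weakly to $\mu$, and the marginal of the last two coordinates converges to $\nu\otimes\mathrm{Leb}$. Fix such a realization. The measures are tight, so a subsequence has a weak limit $\Pi$ with the required marginals.

Every point in the support of $\Pi$ is a limit of atoms along this subsequence. The atoms satisfy (6), and a strict inequality between limiting times holds eventually for the approximating atoms. Hence $\Pi$ satisfies (6).

**Mass.** Fix any plan. Write $h(L,u)=\sup_{v\in L}u\cdot v$, with $h(\emptyset,u)=-\infty$. For $(v,u,t)$ in the support, the definition of $L_s$ and (6) give

$$v\in L_s\quad(s<t),\qquad h(L_t,u)\le u\cdot v. \tag{10}$$

In particular, $v\notin\operatorname{int}L_s$ for $s\ge t$. Boundaries of convex sets are Lebesgue null, so $\mu(L_s)=\Pi(t>s)=|\mu|-s$.

Discard the boundaries of $L_s$ for rational $s$. Every remaining point $v$ satisfies

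$$v\in\operatorname{int}L_s\quad\text{for all }s<D(v). \tag{11}$$

Together, (10) and (11) show that $t=D(v)$ for $\Pi$-almost every $(v,u,t)$.

**Comparison.** Let $\Pi'$ be any plan for $(\mu',\nu')$, with sets $L'_t$ and depth $D'$. Take $c>ab$ such that $\mu(D=cD')=0$. Since $D>0$ $\mu$-almost everywhere, this excludes only countably many $c$. Define

$$\Omega=\{D>cD'\},\qquad E=\{(u,t):0<t<|\mu|/c,\ h(L_{ct},u)>h(L'_t,u)\}.$$

The set $E$ is Borel, because $h(L_t,u)$ is the supremum of $h(L_s,u)$ over rational $s>t$, and likewise for $L'$. Put $M=(\nu\otimes\mathrm{Leb})(E)<\infty$.

For $\Pi'$-almost every $(v,u,t)$ with $v\in\Omega$, we have $0<ct=cD'(v)<D(v)\le|\mu|$. By (11) for $\Pi$ and (10) for $\Pi'$,

$$h(L_{ct},u)>u\cdot v\ge h(L'_t,u).$$

So $(u,t)\in E$, and therefore $\mu'(\Omega)\le(\nu'\otimes\mathrm{Leb})(E)\le bM$.

For $\Pi$-almost every $(v,u,t)$ with $(u,t/c)\in E$, we have

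$$u\cdot v\ge h(L_t,u)>h(L'_{t/c},u).$$

Thus $v\notin L'_{t/c}$, which gives $cD'(v)\le t=D(v)$. These triples have $\Pi$-mass $cM$. By the choice of $c$, it follows that $cM\le\mu(\Omega)$.

Combining the two estimates,

$$cM\le\mu(\Omega)\le a\mu'(\Omega)\le abM.$$

Since $c>ab$, we get $M=0$ and $\mu(\Omega)=0$. Letting $c\downarrow ab$ gives $D\le abD'$ $\mu$-almost everywhere.

Now let $(v,u,s)$ be in the support of $\Pi$ with $s>abt$. Every neighbourhood of it contains a triple $(y,u',s')$ with $abt<s'=D(y)\le abD'(y)$, and so with $y\in L'_t$. As $L'_t$ is closed, $v\in L'_t$. Taking the closed convex hull proves (7).

Finally, applying (7) with $a=b=1$ to two plans for the same pair shows that the sets do not depend on the plan. ∎

## Appendix E: Theorem 4

For $g(v)=Bv+y$, the map

$$(v,u,t)\mapsto\big(g(v),\ B^{-T}u/|B^{-T}u|,\ t\big)$$

preserves (6), and so carries shaving plans to shaving plans. Hyperplane normals transform in exactly this way. So do moment directions, because $\|u\|_{gQ}=\|B^Tu\|_Q$. The uniform law is preserved when $B$ is a multiple of an orthogonal matrix. The equivariance statements follow from the uniqueness in Lemma 2.

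**Under Condition 2.** Suppose fixed probability measures $\nu_\pm$ satisfy $\nu_{Q_x}\le b_+\nu_+$ and $\nu_-\le b_-\nu_{Q_x}$ for all $x$. Two applications of (7) give

$$L_{b_+\alpha}(\mu_-,\nu_+)\ \subset\ A(Q_x)\ \subset\ L_{\alpha/b_-}(\mu_+,\nu_-).$$

The left set has $P$-mass at least $1-\Delta-b_+\alpha$. The complement of the right set has $\mu_+$-mass $\alpha/b_-$. Since $\mu_+-P$ has mass at most $\Delta$, this complement has $P$-mass at least $\alpha/b_--\Delta$. Hence

$$\alpha/b_--\Delta\le\alpha^*\le b_+\alpha+\Delta.$$

For uniform directions, take $b_\pm=1$. For hyperplane directions, let $\nu_\pm$ be the hyperplane directions of $\mu_\pm/|\mu_\pm|$. Since $\mu_-^{\otimes k}\le Q_x^{\otimes k}\le\mu_+^{\otimes k}$, we may take $b_+=(1+\Delta)^k$ and $b_-=(1-\Delta)^{-k}$. This proves (b) and the first bound in (a).

**Under Condition 3.** If $b^{-1}\nu_P\le\nu_{Q_x}\le b\nu_P$ for all $x$, then (7) gives

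$$L_{e^\rho b\alpha}(P,\nu_P)\ \subset\ A(Q_x)\ \subset\ L_{\alpha/(e^\rho b)}(P,\nu_P).$$

Thus $\alpha/(e^\rho b)\le\alpha^*\le e^\rho b\alpha$. Taking $b=1$ completes (a).

For (c), the ratio $\|u\|_{Q_x}/\|u\|_P$ lies between $e^{-\rho/\ell}$ and $e^{\rho/\ell}$. In polar coordinates, $\nu_Q$ has density proportional to $\|u\|_Q^{-k}$ on the sphere. Allowing for the normalizing constants, we may take $b=e^{2k\rho/\ell}$. ∎

## Appendix F: Proposition 1

Suppose $\mu\le P$ and $\mu\le aQ_x$ for all $x$. Independently mark $W$ with probability $(d\mu/dP)(W)$, and each draw $v_i$ with probability $a^{-1}(d\mu/dQ_X)(v_i)$.

Given $X$, the number $N$ of marked draws is binomial with parameters $m$ and $|\mu|/a$, and the marked draws are independent with law $\mu/|\mu|$. This conditional law does not involve $X$. Hence, given $N$ and that $W$ is marked, $W$ and the marked draws are exchangeable.

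Ties have probability zero. If $W\notin\hat A$, then $W$ would be removed within $j$ steps had it been added to the pool. It would then also be removed within $j$ steps from the pool of marked points, using the same directions. Indeed, by induction on the steps, what remains of a smaller pool is contained in what remains of a larger one.

By exchangeability, this last event has conditional probability at most $j/(N+1)$. Since $\mathbb E(N+1)^{-1}\le a/\{(m+1)|\mu|\}$,

$$\operatorname{pr}(W\notin\hat A)\le1-|\mu|+\frac{aj}{m+1}.$$

Take $(\mu,a)=(\mu_-,1)$ under Condition 2, and $(\mu,a)=(P,e^\rho)$ under Condition 3. ∎
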